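\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}

\begin{document}

\title{All or Nothing Caching Games with a Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A searcher has to find $d$ treasures behind $n$ doors with $d$ queries, each of which names at most $k$ doors and uncovers at most one treasure.
P\'alv\"olgyi proved that the value of this game is $k^d/\binom nd$ for $n\ge dk$ if the treasures are behind different doors, and $k^d/\binom{n+d-1}d$ for large $n$ if they may share doors.
He asked what happens if the treasure to be uncovered is chosen by a helper of the searcher.
We study this for a helper who knows the searcher's strategy, including her random choices.
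Then the first formula stays exact until $n$ is within $O(k)$ of the point where it would exceed $1$; for large $d$ and $k$ this point is about $dk/e$.
For fixed $k\ge2$ and $d\to\infty$ we also determine both values asymptotically for every $n$.
The first is, up to $o(1)$, the smaller of $k^d/\binom nd$ and the survival probability of a branching process.
The second is $(1-o(1))\min\{k/n,\,k^d/\binom{n+d-1}d\}$ for $n\ge k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the caching games of P\'alv\"olgyi \cite{P}, \emph{hider} puts $d$ treasures behind $n$ doors, and then \emph{searcher} makes $d$ queries, each consisting of at most $k$ doors.
A query with no treasure behind its doors loses the game.
After any other query, one of the treasures behind its doors is revealed and removed.
Searcher wins if she collects all the treasures.
In the Single Caching Game a door can hold at most one treasure, while in the Multiple Caching Game it can hold any number.

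If it is hider who picks the treasure to be revealed, then the values of these games are $v_1(n,d,k)=k^d/\binom nd$ for $n\ge dk$ and $v_M(n,d,k)=k^d/\binom{n+d-1}d$ for large enough $n$ \cite{P}.
The first formula fails for $n<dk$ \cite{P} and the second for $n\le d(k-1)$ \cite{JMSZ}.
Both expressions, however, are upper bounds for every $n$ and every revealing rule.
Our aim is to find out how far they can be attained under the most favorable rule, about which P\'alv\"olgyi asks at the end of \cite{P}.

So let the treasure be picked by a \emph{helper}, who sees where the treasures are.
Searcher and helper play as a team.
Before the game they agree on a deterministic strategy, which they may draw at random, out of hider's sight.
During the game helper can communicate only through his choice of the treasure.
We write $v^c_1(n,d,k)$ and $v^c_M(n,d,k)$ for the values of these cooperative games, and we assume $k\ge2$ throughout.

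Let $n_0=n_0(d,k)$ be the least $n$ with $\binom nd\ge k^d$.
For $n<n_0$ the first formula is larger than $1$.
It turns out that there is almost no other obstacle.

\begin{thm}\label{thm:s}
There is an absolute constant $C$ such that $v^c_1(n,d,k)=k^d/\binom nd$ whenever $n\ge n_0+Ck$.
If $d$ is large enough compared to $k$, then $n\ge n_0+2k$ suffices.
\end{thm}

For fixed $k$ we have $n_0=(1+\gamma+o(1))d$, where $\gamma=\gamma_k$ is the positive solution of
\[
(1+\gamma)^{1+\gamma}\gamma^{-\gamma}=k .
\]
Here $\gamma_2=0.2938\ldots$ and $\gamma_k=k/e+O(1)$.
Thus for $k=2$ about $1.294d$ doors are needed instead of $2d$, and for large $k$ the gain approaches a factor of $e$.

In the Multiple Caching Game there is a second upper bound, $k/n$, as hider can put everything behind one random door \cite{P}.
Our main result is that for many treasures these two bounds determine the value for every number of doors.

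\begin{thm}\label{thm:m}
Let $\varepsilon>0$ and let $d$ be large enough compared to $k$ and $1/\varepsilon$. Then for every $n\ge k$
\[
\min\Bigl\{\frac kn,\ \frac{(1-\varepsilon)k^d}{\binom{n+d-1}d}\Bigr\}\le v^c_M(n,d,k)\le \min\Bigl\{\frac kn,\ \frac{k^d}{\binom{n+d-1}d}\Bigr\}.
\]
\end{thm}

In particular, for fixed $k$ the value is exactly $k/n$ when $k\le n\le(\gamma-o(1))d$, so in this range finding all $d$ treasures is no harder than finding one.
Without the helper the value is exponentially small in $n$ there.
Indeed, $v_M$ decreases in $d$ \cite{P,JMSZ}, so for $t=\lfloor n/(2k)\rfloor\le d$ we get $v_M(n,d,k)\le k^t/\binom{n+t-1}t\le2^{-t}$.

It remains to describe the Single Caching Game for the values of $n$ that Theorem \ref{thm:s} leaves out.
Let $\theta(p)$ be the survival probability of the Galton--Watson process with offspring distribution $\mathrm{Bin}(k,p)$, that is, the largest solution of $\theta=1-(1-p\theta)^k$ in $[0,1]$.

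\begin{thm}\label{thm:small}
For fixed $k$ and $d\to\infty$, uniformly in $n\ge d$,
\[
v^c_1(n,d,k)=\min\Bigl\{\frac{k^d}{\binom nd},\ \theta\Bigl(\frac dn\Bigr)\Bigr\}+o(1).
\]
\end{thm}

Hence the limit of the value is a discontinuous function of $n/d$.
For $k=2$ it drops from about $0.91$ to $0$ as $n/d$ passes $1.2938\ldots$.

Section \ref{sec:s} translates the games into a problem about labeled trees and proves Theorem \ref{thm:s} by a greedy construction.
Theorem \ref{thm:m} is proved in Section \ref{sec:m} and Theorem \ref{thm:small} in Section \ref{sec:small}.
Open questions are collected in Section \ref{sec:remarks}.

\subsection{History of the problem}

The discrete games come from Alpern's Caching Game \cite{AFLC}, where the treasures are buried and searcher has a digging budget; see also \cite{CL}.
The counting upper bound is due to Cs\'oka \cite{C} for that game and to P\'alv\"olgyi \cite{P} for ours.

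The closest earlier work is by J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ}, who defined the Multiple Caching Game with a cooperative revealer.
They showed that for $(n,d,k)=(3,3,2)$ the value is $3/5$, $12/19$ or $2/3$ according as the revealer is adversarial, random or cooperative.
They also conjectured that $v_M$ attains the counting bound for all $n\ge d(k-1)+1$, proved this for $d\le3$, and bounded $v_M$ from below by a positive function of $n$ and $k$ alone.
We are not aware of an earlier general lower bound that makes use of the helper.

Two of our ingredients appear in the strategies of \cite{P}, which build on \cite{C}: sampling the shape of a random allocation, and querying a successful door again together with $k-1$ others.
The second is also used in \cite{JMSZ}.
Lemma \ref{lem:second} is the usual second moment argument for percolation on trees; see Lyons \cite{L}.

\section{Warm-up and Single Caching Game}\label{sec:s}

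Take $n=5$, $d=2$ and $k=3$ in the Single Caching Game.
Searcher first queries $\{1,2,3\}$.
After the answer $1$, $2$ or $3$ she queries $\{2,4,5\}$, $\{3,4,5\}$ or $\{1,4,5\}$, respectively.
If the treasures are behind doors $1$ and $2$, then an adversary would defeat her by revealing door $2$, but helper reveals door $1$.
The team finds every pair except $\{4,5\}$, so it attains the bound $3^2/\binom52$ although $n<dk$.

In general, a deterministic strategy of searcher is a rooted tree of depth at most $d$, in which the edges from a node to its children are labeled by at most $k$ different doors.
The \emph{content} of a node is the multiset of labels on its path from the root, and a node of depth $d-t$ has \emph{height} $t$.
An \emph{allocation} is the multiset of doors chosen by hider, and the tree \emph{covers} it if it is the content of a node of depth $d$.
The team can win exactly against the covered allocations, since helper can lead searcher along the corresponding path.
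A tree covers at most $k^d$ allocations, and at most $k$ of them use only one door.
This gives the upper bounds of Theorems \ref{thm:s} and \ref{thm:m}.
By permuting the doors randomly, we also see that $v^c_1$ is the largest fraction of the $d$-sets that one tree can cover.

We will need the estimates
\begin{equation}\label{eq:gamma}
\tfrac14<\gamma<0.4(k-1),\qquad 1.49<\frac k{1+\gamma}=\Bigl(1+\frac1\gamma\Bigr)^\gamma<e .
\end{equation}
The lower bounds follow from $\frac54\cdot5^{1/4}<2$ and $5^{1/4}>1.49$.
For the upper bound on $\gamma$, the inequality $(1+1/\gamma)^{\gamma+1/2}>e$ gives $k^2>e^2\gamma(\gamma+1)$, which would be false for $\gamma\ge0.4(k-1)$.

\begin{lem}\label{lem:greedy}
Let $z=n-d-k+1\ge0$ and $y_t=k^t/\binom{z+t}t$.
If $y_1+\dots+y_d\le1$, then some tree covers $k^d$ different $d$-sets.
\end{lem}

\begin{proof}
For a family $U$ of $d$-sets, let $U(A)$ be the number of its members that contain $A$.
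We prove the following by induction on $t$. If $|A|=d-t$ and
\begin{equation}\label{eq:greedy}
\frac{U(A)}{\binom{z+t}t}+\frac{k-1}k\,(y_1+\dots+y_t)<1,
\end{equation}
then below a node with content $A$ we can build a tree that covers $k^t$ different $d$-sets, none of them in $U$.
The lemma is the case where $A$ and $U$ are empty.

For $t=0$, condition \eqref{eq:greedy} says that $A\notin U$.
For $t\ge1$ we build the $k$ subtrees one after the other.
Let $U'$ consist of $U$ and the sets covered by the subtrees finished so far, so that $U'(A)\le U(A)+(k-1)k^{t-1}$.
At least $z+t$ doors are neither in $A$ nor used for an earlier child, and each set counted by $U'(A)$ contains at most $t$ of them.
So one of these doors, $a$, has $U'(A+a)\le\frac t{z+t}U'(A)$, and therefore
\[
\frac{U'(A+a)}{\binom{z+t-1}{t-1}}\le\frac{U'(A)}{\binom{z+t}t}\le\frac{U(A)}{\binom{z+t}t}+\frac{k-1}k\,y_t .
\]
Thus \eqref{eq:greedy} holds for $A+a$, $U'$ and $t-1$, which gives the next subtree.
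\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:s}]
We verify the condition of Lemma \ref{lem:greedy}.
Put $\mu=n_0-d$.
We have $n_0\le dk$, and $\mu\ge d/4$ because $2^d\le\binom{n_0}d\le(5/4)^d5^\mu$.
Let $x_t=k^t/\binom{\mu+t}t$ and $r_t=x_t/x_{t-1}=kt/(\mu+t)$.
For $1\le t<d$,
\[
\log\frac{r_{t+1}}{r_t}\ge1-\frac{r_t}{r_{t+1}}=\frac{\mu}{(t+1)(\mu+t)}\ge\frac1{5d}.
\]
So the sequence $\log x_t+t(d-t)/(10d)$ is convex.
Since $x_0=1$ and $x_d\le1$, it is nowhere positive, and
\begin{equation}\label{eq:xt}
x_t\le e^{-\min\{t,d-t\}/20}.
\end{equation}

Suppose that $n\ge n_0+(B+1)k$, so $z\ge\mu+Bk$.
For $t\le d/2$ we have $y_t=\frac{kt}{z+t}y_{t-1}\le tx_{t-1}/B$.
For $t>d/2$ we have
\[
y_t=x_t\prod_{i=1}^t\frac{\mu+i}{z+i}\le x_t(1+B/d)^{-t}\le 2x_t/B .
\]
By \eqref{eq:xt}, the sum of the $y_t$ is at most an absolute constant divided by $B$.
This proves the first statement.

Now fix $k$, let $d\to\infty$ and suppose that $n\ge n_0+2k$, so $z\ge\mu+k$.
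Put $p=\lim d/n_0=1/(1+\gamma)$.
For fixed $t\ge1$ we have $y_t\to0$.
For fixed $j\ge0$ we have $x_{d-j}\le(kp)^{-j}+o(1)$ and $y_{d-j}/x_{d-j}\le(1-p)^k+o(1)$.
As $y_t\le x_t$, the bound \eqref{eq:xt} allows us to sum these estimates, and by \eqref{eq:gamma} we obtain
$\limsup\sum_t y_t\le e^{-kp}\frac{kp}{kp-1}<0.7$.
\end{proof}

\section{Multiple Caching Game}\label{sec:m}

Here it is not enough to cover many allocations, since hider can choose an unusual shape.
We first give one strategy for unusual shapes and another for the usual ones, and then fit both into a tree that also covers the concentrated allocations with probability at least $k/n$.

In this section $k$ is fixed, $d\to\infty$, and $c$ stands for positive constants that may change from line to line. We write
\[
N=\binom{n+d-1}d,\qquad x=\frac{k^d}N,\qquad p=\frac d{n+d}.
\]
If $n/d\to\alpha\in[0,\infty]$, then $x\ge e^{cd}$, $x=e^{o(d)}$ or $x\le e^{-cd}$ according as $\alpha<\gamma$, $\alpha=\gamma$ or $\alpha>\gamma$.
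The \emph{size} of a door is the number of treasures behind it, and $m_s$ denotes the number of doors of size $s$.
The sequence $\lambda=(m_0,m_1,\dots)$ is the \emph{type} of the allocation.
There are $e^{O(\sqrt d)}$ types, and $N_\lambda=n!/\prod_s m_s!$ allocations have type $\lambda$.

We use the standard entropy estimate: if $T=a_0+\dots+a_J\le d^3$, then
\begin{equation}\label{eq:entropy}
\log\frac{T!}{a_0!\cdots a_J!}=\Phi(a)+O(J\log d),\qquad\text{where }\ \Phi(a)=\sum_s a_s\log\frac T{a_s}.
\end{equation}
The function $\Phi$ is concave and homogeneous of degree one, and changing one coordinate by at most $1$ changes it by $O(\log d)$.

\subsection{Random trees}

Our random trees are built from the root down.
Given the choices made at a node and above it, the subtrees of its children are always independent.
By an expectation \emph{at} a node we mean the conditional expectation given the choices made strictly above it.

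\begin{lem}\label{lem:second}
Mark the nodes of depth $D$ whose content belongs to a given family, and let $Z$ be their number.
Suppose that at every node of depth $j$ the expected number of marked nodes in its subtree is at most $\varepsilon_j$.
Then $\E Z^2\le(1+k\sum_{j=1}^D\varepsilon_j)\,\E Z$.
If the family has only one member, the term $\varepsilon_D$ can be omitted.
\end{lem}

\begin{proof}
An ordered pair of different marked nodes lies in the subtrees of a unique ordered pair of siblings.
By conditional independence, the siblings of depth $j$ contribute at most $k\varepsilon_j\E Z$ pairs in expectation.
The last sentence holds because siblings have different contents.
\end{proof}

If a strategy covers the remaining treasures with probability $w$, we call $R=(1-w)/w$ its \emph{odds}, so small odds are good.
We use three operations. In each of them, $R$ is an upper bound on the odds of the continuations.

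\begin{itemize}
\item \emph{Guess.} Searcher makes a random guess, which is correct with probability at least $q$.
If the odds after a correct guess are at most $R$, then before it they are at most $(1+R)/q$.

\item \emph{Piles.} Searcher has correctly guessed the positions of some treasures, and arranges them into $k$ piles of $a_1,\dots,a_k$ treasures so that no door occurs in two piles.
She repeatedly queries the doors of the top treasures until the piles are used up.
This can happen in $K=(\sum a_i)!/\prod a_i!$ ways, which remove the same treasures and are continued independently.
As $(1+1/R)^K-1\ge K/R$, the odds become at most $R/K$.

\item \emph{Probe.} Searcher queries a door $y$ together with one uniformly random other door.
Suppose that $y$ is nonempty and that the other door is nonempty with probability at least $\rho$.
With $w=1/(1+R)$, the team fails with probability at most $(1-w)(1-\rho w)$.
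The reciprocal of this is at least $(1+1/R)(1+\rho w)=1+(1+\rho)/R$, so the odds become at most $R/(1+\rho)$.
\end{itemize}

\subsection{A crude strategy}

\begin{lem}\label{lem:crude}
For large $d$ and $n\le d^3$ there is a strategy that covers each allocation with probability at least
\[
e^{-d^{0.8}}\min\Bigl\{1,\ \frac{k^d}{N_\lambda},\ x\Bigl(1+\frac{n-1}d\Bigr)^{d/k}\Bigr\},
\]
where $\lambda$ is the type of the allocation.
\end{lem}

\begin{proof}
We write $\gtrsim$ and $\lesssim$ for inequalities that hold up to a factor $\exp(O(d^{3/4}\log d))$.
Let $J=\lceil d^{1/4}\rceil$.
A \emph{batch} consists of $b_s=\lfloor m_s/J\rfloor$ doors of size $s$ for each $1\le s\le J$.
After setting aside $J$ batches, at most $d/J+J^2$ nonempty doors are left, which we call \emph{exceptional}.
Let the batches hold $u$ treasures in total, and the exceptional doors $h=d-u$.
Searcher begins by guessing the type and a set of exceptional doors with their sizes.
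She is right with probability $\gtrsim1$.

Then she plays $J$ stages.
In each of them she guesses a batch, with its sizes, uniformly among the doors that she has not guessed yet.
Put
\[
L_i=\frac{(m_0+i\sum_s b_s)!}{m_0!\,\prod_s(ib_s)!}.
\]
When $i$ batches remain, her guess is correct with probability $L_{i-1}/L_i$.
She collects the batch, together with $h/J+O(1)$ exceptional treasures, using piles.
The exceptional treasures go into the first pile.
If $h\le d/k$, she distributes the doors of the batch so that every pile has $d/(kJ)+O(J)$ treasures.
Otherwise she distributes them among the other piles so that each of these has $u/((k-1)J)+O(J)$ treasures.
Both can be done greedily, as the doors of a batch have size at most $J$.
Let $K$ be the smallest of the multinomial coefficients belonging to the $J$ stages.
By \eqref{eq:entropy}, $K^J\gtrsim k^d$ in the first case and $K^J\gtrsim\binom du(k-1)^u$ in the second.

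The odds $R_i$ with $i$ stages to go satisfy $R_0=0$ and $R_i\le(1+R_{i-1}/K)L_i/L_{i-1}$.
The concavity of $\Phi$ gives $L_i\gtrsim L_J^{i/J}$, and $L_J\le n^d$ gives $L_J^{1/J}\lesssim1$. Hence
\[
R_J\le\sum_{i=1}^J\frac{L_J}{L_{i-1}K^{J-i}}\lesssim\sum_{i=1}^J\Bigl(\frac{L_J}{K^J}\Bigr)^{(J-i)/J},
\]
and the team wins with probability $\gtrsim\min\{1,K^J/L_J\}$.

If $h\le d/k$, we are done because $L_J\le N_\lambda$.
Otherwise $u\le u_0=\lfloor d-d/k\rfloor$, and $L_J\le\binom{n+u-1}u$ gives
\[
\frac{K^J}{L_J}\gtrsim g(u):=\binom du(k-1)^u\Big/\binom{n+u-1}u .
\]
The ratio $g(u+1)/g(u)=(k-1)(d-u)/(n+u)$ decreases in $u$, so $g(u)\ge\min\{g(0),g(u_0)\}$.
Finally, $g(0)=1$ and
\[
g(u_0)\gtrsim \frac{k^d}{\binom{n+u_0-1}{u_0}}=x\prod_{t=u_0+1}^d\frac{n+t-1}t\ge x\Bigl(1+\frac{n-1}d\Bigr)^{d/k}.\qedhere
\]
\end{proof}

\subsection{Typical allocations}

Consider a sequence of games with $n\le d^3$ and $n/d\to\alpha\in[\gamma,\infty]$.
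A sequence of allocations is \emph{typical} if $N_\lambda=Ne^{-o(d)}$.
For such allocations and every fixed $s\ge1$,
\begin{equation}\label{eq:geom}
m_s=n(1-p)p^s+o(d)=d(1-p)^2p^{s-1}+o(d).
\end{equation}
To see this, give the doors independent sizes, with size $s$ having probability $(1-p)p^s$.
Each allocation of $d$ treasures then has probability $(1-p)^np^d=e^{o(d)}/N$, so a typical type has probability $e^{-o(d)}$.
On the other hand, $m_s$ is binomial with mean at most $d$, so by Chernoff's bound a deviation of order $d$ from its mean has probability at most $e^{-cd}$.

As $p$ is bounded away from $1$ and $\sum_s s(1-p)^2p^{s-1}=1$, it follows from \eqref{eq:geom} that all sizes are $o(d)$, that $m_1\ge cd$, and that $m_0=n(1-p)+o(d)\ge cd$.

\begin{lem}\label{lem:typ}
Let $n\le d^3$ and $n/d\to\alpha\in[\gamma,\infty]$.
There are strategies, invariant under permutations of the doors, that cover typical allocations with probability at least $(1-o(1))\,x/(1+O(x))$.
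\end{lem}

\begin{proof}
If $\alpha=\gamma$, then by \eqref{eq:gamma} we can fix $L\ge2$ with $(1-p)(kp)^L\ge4$ for large $d$.
Let $b=\lfloor\beta d\rfloor$, where $\beta>0$ is so small that typical allocations have $m_1\ge2b$, $m_0\ge4kb$ and, if $\alpha=\gamma$, also $k^L(m_L-b)\ge2n$.

For each type with these properties we arrange the sizes of the nonempty doors into a \emph{list} with three parts.
The \emph{opening} consists of $b$ copies of $L$ if $\alpha=\gamma$, and it is empty otherwise.
The \emph{ending} consists of $2b$ ones.
The \emph{middle} starts with the sizes larger than $d^{1/3}$ and continues with the others, evenly mixed: if it has $c_s$ copies of $s\le d^{1/3}$, then the $i$th copy gets the key $i/c_s$, and we sort by the keys.

Searcher assigns the $i$th entry of the list to the $i$th different door that is revealed.
This door is then \emph{active} until it has been revealed as many times as its entry says.
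Each query consists of all the active doors, completed to $k$ doors by uniformly random doors that have not been revealed yet.
Thus there are never more than $k$ active doors.
She gives up if some door is active when only $b$ entries of the list are left.

The list to be used is chosen only at the nodes where the last entry of the opening has just been assigned, or at the root if the opening is empty.
At each such node she picks type $\lambda$ with probability $N_\lambda/N$, and she gives up if it has no list.

Fix a typical allocation $S$ of type $\lambda$, and let $Z$ be the number of nodes with content $S$.
Consider first the tree in which $\lambda$ is always picked, and walk down in it at random.
When the ending starts, the active doors have $o(d)$ treasures left to be revealed.
This number never increases again, and while it is positive, each step decreases it with probability at least $1/k$.
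So the walk reaches depth $d$ with probability $1-o(1)$, and the tree has $(1-o(1))k^d$ nodes of depth $d$.
The shape of this tree does not depend on the labels, and each of these nodes has a uniformly random content of type $\lambda$.
For the actual strategy, linearity now gives
\[
\E Z=\frac{N_\lambda}N\cdot\frac{(1-o(1))k^d}{N_\lambda}=(1-o(1))x .
\]
Since $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$, it remains to show that Lemma \ref{lem:second} applies with $\sum_{j<d}\varepsilon_j=O(x)+o(1)$.

For a final segment $\Lambda$ of the list of $\lambda$, let $\|\Lambda\|$ be the sum of its entries, and let $P(\Lambda)$ be the number of different arrangements of its entries and $m_0$ zeros.
Suppose that $\lambda$ has been picked above a node of height $t$, where $\Lambda$ is still unassigned.
By symmetry, the expected contribution to $Z$ at this node is at most $k^t/P(\Lambda)$, and here $t=\|\Lambda\|+o(d)$.
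If the type is still to be picked, this bound gets an extra factor $N_\lambda/N$.
If another type has been picked, the contribution is zero.

\emph{The opening.}
If $i\le b$ entries have been assigned at depth $j$, then $(i-k)L\le j\le iL$ and
\[
P(\Lambda)\ge N_\lambda\Bigl(\frac{m_L-b}n\Bigr)^i\ge N_\lambda(2k^{-L})^i .
\]
So before the type is picked, the expected contribution is at most $xk^{iL-j}2^{-i}\le xk^{kL}2^{-j/L}$.
These bounds sum to $O(x)$.

\emph{The ending.}
If $\Lambda$ consists of $i\le2b$ ones, then
\begin{equation}\label{eq:end}
k^i/P(\Lambda)\le(ki/m_0)^i\le2^{-i}.
\end{equation}
For $i>b$ the expected contribution is therefore at most $e^{-cd}$.
For $i\le b$ we have $t=i$ unless searcher has given up, and $\sum_{i=1}^b(ki/m_0)^i=o(1)$.

\emph{The middle.}
Let $\varphi=\log(k^{\|\Lambda\|}/P(\Lambda))$.
At the start of the middle, $e^\varphi$ equals $k^d/N_\lambda$ if $\alpha>\gamma$, and it is at most $2^{-b}k^d/N_\lambda$ if $\alpha=\gamma$.
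In both cases $\varphi\le-cd$.
There are at most $d^{2/3}$ entries larger than $d^{1/3}$, and removing one of them increases $\varphi$ by at most $\log n$.
After these, the remaining part of the middle always has $\tau c_s+O(1)$ copies of each $s\le d^{1/3}$, for some $\tau\in[0,1]$.
By \eqref{eq:entropy}, $\varphi$ is then within $o(d)$ of a convex function of $\tau$.
We have seen that $\varphi\le-cd$ at $\tau=1$, and by \eqref{eq:end} the same holds at $\tau=0$.
So the expected contribution is at most $e^{-cd}$ throughout the middle.
\end{proof}

\subsection{Combining the strategies}

To prove the lower bound of Theorem \ref{thm:m}, it is enough to consider sequences of games with $n/d\to\alpha\in[0,\infty]$, and to find strategies that cover every sequence of allocations $S$ with probability at least $\min\{k/n,(1-o(1))x\}$.
We may pass to subsequences freely.
In particular, we may assume that either $N_\lambda=Ne^{-o(d)}$ or $N_\lambda\le Ne^{-cd}$.

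\paragraph{Many doors.}
Suppose first that $n>d^3$.
Searcher picks a type $\lambda$ with probability proportional to $N_\lambda k^{-r}$, where $r$ is its number of nonempty doors.
She queries $r$ disjoint random $k$-sets, assigns the sizes of $\lambda$ to the answers, and collects the rest with queries of size one.
This covers $k^r$ allocations of type $\lambda$.
So every allocation is covered with probability $k^d/\Sigma$, where
\[
\Sigma=\sum_r\binom nr\binom{d-1}{r-1}k^{d-r}\le\binom nd\sum_{j\ge0}\Bigl(\frac{kd^2}{n-d}\Bigr)^j\le(1+o(1))N .
\]

If $n\le d^3$ and $\alpha>\gamma$, she plays the strategy of Lemma \ref{lem:crude} with probability $1/d$, and that of Lemma \ref{lem:typ} otherwise.
As $x\le e^{-cd}$, typical allocations are covered with probability at least $(1-o(1))x$.
The others are covered with probability at least $d^{-1}e^{-d^{0.8}}xe^{cd}\ge x$.

\paragraph{The sweep.}
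From now on let $\alpha\le\gamma$. By \eqref{eq:gamma}, for large $d$ we have
\begin{equation}\label{eq:few}
\frac{2n}{k-1}<0.8d .
\end{equation}
Searcher puts the doors in a uniformly random cyclic order.
Her first query is an independent, uniformly random $k$-set, and the door that is revealed becomes her \emph{home}.
Going around from home, she cuts the other doors into \emph{blocks} of $k-1$ doors, of which the last may be smaller.
Her second query consists of home and the first block.
If the answer is not home, she \emph{exits} the sweep; we call this an \emph{early exit}.

Otherwise she takes the blocks in order, starting with the first, and makes two \emph{passes} on each.
She keeps a \emph{credit} for every door, initially zero.
At the start of a pass she selects a \emph{stopper}.
This is the first door with positive credit, whose credit she then decreases by one, or home if there is no such door.
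The pass consists of querying the block together with the stopper until the stopper is revealed.

If exactly one treasure of the block is revealed in the first pass, then she exits at the end of that pass.
Otherwise she makes the second pass, after which each door of the block that was revealed $a$ times in the first pass gets credit $9a$.
After the last block she collects from each door as many treasures as its remaining credit, and then she queries home until the game ends.
What she does after an exit will be described below.

\begin{claim}\label{claim:sweep}
If $S$ has at most $d/300$ nonempty doors, then it is covered with probability at least $k/n$.
\end{claim}

\begin{proof}
For a door $y$ of size $s_y$, let $a_y=\lfloor s_y/10\rfloor$ if $s_y\ge20$, and $a_y=0$ otherwise.
When the block of $y$ is processed, helper reveals $y$ exactly $a_y$ times in the first pass and $s_y-10a_y$ times in the second.
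In the second query of the game he reveals home.
Then there is no exit, and the credit of a processed door always equals the number of treasures left behind it.
So the team wins unless home runs out of treasures when it is needed.

Give door $y$ the weight $w_y=\max\{9a_y-4,0\}\ge0.9s_y-22$.
By \eqref{eq:few}, the total weight is at least $0.9d-22d/300>2n/(k-1)$.
We use the cycle lemma (cf.\ \cite{DM}): if real numbers on a circle have a nonnegative sum, then from some starting point all their partial sums are nonnegative.
It gives a door $y$ such that for every $1\le j\le n$, the $j$ consecutive doors starting with $y$ have weight at least $2j/(k-1)$.
In particular $w_y>0$, so $s_y\ge w_y+4$.

With probability $k/n$ the first query contains $y$, and then helper makes it home.
Let $G_i$ be the total credit given to the first $i-1$ blocks.
Then $s_y+G_i\ge4+2(i-1)=2i+2$.
Whenever home is the stopper for block $i$, all this credit has been used.
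So up to and including that pass, and counting the first two queries, home is needed at most $2i+2-G_i\le s_y$ times.
\end{proof}

\paragraph{After an exit.}
Let $\rho=1/(200k)$.
Fix a power of two $s_0$ such that $(1+\rho)^s\ge2ks^{1.05}$ for all $s\ge s_0$, and such that the sum of $s^{-0.05}$ over the powers of two $s\ge s_0$ is less than $0.1$.
Then fix an integer $\ell$ with $1.5^{k\ell}\ge2(2k\ell s_0+1)^k$.

After an exit searcher \emph{boosts}, with probability $1$ if $\alpha<\gamma$ and with probability $1/\log d$ if $\alpha=\gamma$.
If she does not boost, she looks for the remaining treasures with the strategy of Lemma \ref{lem:typ}, played on the doors that have not been revealed so far.
If she boosts, she does one of the following, each with probability $1/3$. All random choices are uniform.
\begin{enumerate}
\item[(A)] She picks $s\in\{1,\dots,2s_0\}$ and plays $\lceil d^{0.9}\rceil$ stages.
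In each stage she guesses $k\ell$ different doors, and collects $s$ treasures from each of them using $k$ equal piles.
\item[(B)] She picks a power of two $s<2d^{0.9}$ and plays $\lceil d^{0.9}/s\rceil$ stages.
In each stage she guesses one door and makes $s$ probes with it.
\item[(C)] She makes $\lfloor d^{0.9}\rfloor$ probes with home.
\end{enumerate}
After (A), (B) or (C) she looks for the remaining treasures with the strategy of Lemma \ref{lem:crude}, played on all the doors.

\begin{claim}\label{claim:typ}
Let $\alpha=\gamma$ and let $S$ be typical.
If $x\to0$, then $S$ is covered with probability at least $(1-o(1))x$.
If $x\ge c$, then it is covered with probability bounded away from zero.
\end{claim}

\begin{proof}
Fix $D\ge2$.
For large $d$, the shape of the first $D$ levels of the sweep does not depend on $n$ or $d$, and every node there that is not an exit has $k$ children.
For a random walk down the sweep, each step of a pass ends that pass with probability $1/k$, and each first pass leads to an exit with probability $(k-1)/k^2$.
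Hence the sum $\sigma_D$ of $k^{-a}$ over all exits of depth $a\le D$ tends to $1$ as $D\to\infty$.

Take an exit of depth $a\le D$ whose content involves $j$ doors.
These doors are uniformly random, so by \eqref{eq:geom} the content agrees with $S$ on all of them with probability $(1+o(1))(1-p)^jp^a$.
In that case the rest of $S$ is typical for the game with $n-j$ doors and $d-a$ treasures, whose counting bound is
\[
x'=\frac{k^{d-a}}{\binom{n-j+d-a-1}{d-a}}=(1+o(1))\frac{xk^{-a}}{(1-p)^jp^a}.
\]
Lemma \ref{lem:typ} now gives the second statement.
If $x\to0$, then given the sweep, the boundedly many exits that agree with $S$ succeed independently, each with probability at least $(1-o(1))x'$, where $x'\to0$.
So $S$ is covered with probability at least $(1-o(1))\sigma_Dx$, and $D$ was arbitrary.
\end{proof}

If $\alpha<\gamma$, or if $\alpha=\gamma$ and $S$ is not typical, then $N_\lambda\le k^de^{-cd}$.
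Thus the next claim deals with all remaining cases and completes the proof of Theorem \ref{thm:m}.

\begin{claim}\label{claim:rare}
If $S$ has more than $d/300$ nonempty doors and $N_\lambda\le k^de^{-cd}$, then for large $d$ it is covered with probability at least $k/n$.
\end{claim}

\begin{proof}
Now $n=\Theta(d)$.
We only use branches on which $a=O(d^{0.9})$ treasures have been removed when the strategy of Lemma \ref{lem:crude} starts.
Let $\lambda'$ be the type of what is left.
Every allocation of type $\lambda'$ arises from one of type $\lambda$ by removing $a$ treasures, so $N_{\lambda'}\le\binom daN_\lambda\le k^{d-a}$.
Since also $x\ge e^{-o(d)}$ and $n>d/300$, the minimum in Lemma \ref{lem:crude} equals $1$ for the remaining game.
So the odds at the end of a boost are at most $R_0=e^{d^{0.8}}$.

Up to that time, by \eqref{eq:few}, the random door of a probe is nonempty with probability at least $\rho$.
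Likewise, helper can reach an early exit with probability at least $\rho^2$, even if we condition on the first query missing a given door.

Suppose that each stage of (A) or (B) consists of a guess that is correct with probability at least $q$, followed by steps that divide the odds by $K$, where $qK\ge2$.
Then a stage turns odds $R$ into at most $R/2+1/q$.
More precisely, the odds before $g$ stages are at most
\begin{equation}\label{eq:boost}
R_0(qK)^{-g}+2/q .
\end{equation}
Let $n_s$ be the number of doors of size at least $s$, so that $\sum_{s\ge1}n_s=d$.
We distinguish three cases.

\emph{Case 1: $n_s\ge2nk^{-s}$ for some $1\le s\le2s_0$.}
Consider (A) with this $s$, after an early exit.
In every stage, all guessed doors still hold at least $s$ treasures with probability at least $q=(1.5k^{-s})^{k\ell}$.
The piles give $K\ge k^{k\ell s}/(k\ell s+1)^k$, so $qK\ge2$ and \eqref{eq:boost} is $O(1)$.
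Hence $S$ is covered with probability at least $c/\log d>k/n$.

\emph{Case 2: Case 1 fails and all sizes are below $4d^{0.9}$.}
By \eqref{eq:few} we have $\sum_{j\le2s_0}n_j<0.8d$.
So the sum of $2s\,n_{2s}$ over the powers of two $s\ge s_0$ exceeds $0.2d$.
By the choice of $s_0$, one of these $s$ has $n_{2s}\ge ds^{-1.05}$, and necessarily $s<2d^{0.9}$.

Consider (B) with this $s$, after an early exit.
During its $g=\lceil d^{0.9}/s\rceil$ stages, at most $g+1=o(n_{2s})$ doors lose more than $s$ treasures.
So in every stage the guessed door holds at least $s$ treasures with probability at least $n_{2s}/(2n)\ge q:=s^{-1.05}/k$.
The probes give $K=(1+\rho)^s$.
We have $qK\ge2$ for all $s\ge s_0$, and $qK$ grows exponentially in $s$, so $qK\ge e^{cs}$ with $c$ independent of $s$.
Thus \eqref{eq:boost} is $O(s^{1.05})=O(d^{0.945})$, and $S$ is covered with probability at least $cd^{-0.945}/\log^2d>k/n$.

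\emph{Case 3: some door $y$ has size at least $4d^{0.9}$.}
Suppose that the first query contains $y$, and let helper make it home.
Except with probability $e^{-cd^{0.9}}$, at least $cd^{0.9}$ of the first $\lfloor d^{0.9}\rfloor$ blocks contain a treasure.
Helper can get to any of these blocks by revealing only home, and he can exit there with at least $d^{0.9}$ treasures left behind home.
At each of these exits, independently, searcher plays (C) with probability at least $1/(3\log d)$, and then the odds are at most $R_0(1+\rho)^{-\lfloor d^{0.9}\rfloor}=o(1)$.
So the conditional probability of failure is at most $e^{-d^{0.8}}$.

Suppose now that the first query misses $y$.
With probability at least $c/(n\log^2d)$, helper can reach an early exit after which searcher plays (B) with $d^{0.9}\le s<2d^{0.9}$ and guesses $y$ in its only stage.
The odds are then $o(1)$ again.
Altogether, $S$ is covered with probability at least
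\[
\frac kn\bigl(1-e^{-d^{0.8}}\bigr)+\frac c{n\log^2d}>\frac kn.\qedhere
\]
\end{proof}

\section{Small \texorpdfstring{$n$}{n}}\label{sec:small}

We return to the Single Caching Game.
When the counting bound is large, the real danger for the team is to lose in the first few rounds.
To match both bounds, we spread the lower part of the tree evenly over the sets that survive these rounds.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Put $m=n-d$, $x_t=k^t/\binom{m+t}t$ and $x=x_d$.
As $\theta$ is continuous, we may assume that $d/n\to p\in[0,1]$ and $x\to\xi\in[0,\infty]$, and we have to show that the value tends to $\min\{\xi,\theta\}$, where $\theta=\theta(p)$.
Let $\theta_0=1$ and $\theta_H=1-(1-p\theta_{H-1})^k$, so that $\theta_H\to\theta$.

For the upper bound, we may delete from the tree every edge that repeats a label of its path, together with the subtree below it.
Let a random set contain each door independently with probability $p$.
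We claim that it contains the content of some node of depth $H$ with probability at most $\theta_H$.
By induction, this happens through a given child of the root with probability at most $p\theta_{H-1}$.
The complements of these events are decreasing, so they are positively correlated by Harris's inequality \cite{H}, and the claim follows.
For fixed $H$ only boundedly many doors are involved, and on these a uniform $d$-set has asymptotically the same distribution as our random set.
Hence the value is at most $\min\{x,\theta_H+o(1)\}$.

For the lower bound we may assume that $\xi>0$, and then $p\ge1/(1+\gamma)>1/k$.
We may also assume that $p<1$, because the value decreases in $n$ and $\theta(p)\to1$ as $p\to1$.
Fix a small $\delta>0$ and then a large $H$.

The first $H$ levels of our tree form a complete $k$-ary tree with all labels different.
For a $d$-set $S$, let $W(S)$ be the number of nodes of depth $H$ whose content lies in $S$, divided by $(kp)^H$.
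Let $f(S)$ be the number in $[\delta,1/\delta]$ closest to $1/W(S)$, with $f(S)=1/\delta$ if $W(S)=0$, and let $F(A)=\sum_{S\supseteq A}f(S)$.
At a node with content $A$ and height $t$, where $2\le t\le d-H$, searcher queries a random $k$-set that contains each door $a\notin A$ with probability
\[
\frac{kF(A+a)}{tF(A)} .
\]
These numbers sum to $k$ and are at most $k\delta^{-2}/(m+t)\le1$, so such a random set exists.
This defines the tree down to depth $d-1$.

Let $Y(S)$ be $k/(m+1)$ times the number of nodes of depth $d-1$ whose content lies in $S$.
Join each node of depth $d-1$ to the $m+1$ sets $S$ that contain its content, and give such an edge the weight $k/((m+1)\max\{1,Y(S)\})$.
The total weight is at most $k$ at each node, and it is $\min\{1,Y(S)\}$ at $S$.
By the integrality of maximum flows, the last queries can be chosen so that at least $\sum_S\min\{1,Y(S)\}$ sets are covered.

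It remains to estimate $Y(S)$.
Take a node with content $A\subseteq S$ and height $1\le t\le d-H$, and a $(d-1)$-set $B\supseteq A$.
Summing over the $(t-1)!$ orders of $B\setminus A$, we see that the subtree of this node has on average $k^{t-1}F(B)/(tF(A))$ nodes with content $B$.
So its expected contribution to $Y(S)$ is
\begin{equation}\label{eq:Y}
\frac{k^t}{F(A)}\cdot\frac1t\sum_{a\in S\setminus A}\frac{F(S-a)}{m+1}\le\delta^{-2}x_t .
\end{equation}
The function $f$ depends only on the boundedly many doors of the first $H$ levels, so $F(S-a)/(m+1)=f(S)+o(1)$ for every other door $a\in S$.
By symmetry, all nodes of depth $H$ have the same $F(A)$, which is therefore $p^H\binom nd\langle Wf\rangle$, where the brackets denote the average over all $d$-sets.
Summing the left side of \eqref{eq:Y} over the nodes of depth $H$ with $A\subseteq S$ gives
\[
\E Y(S)=(1+o(1))\,x\,\frac{W(S)f(S)}{\langle Wf\rangle}.
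\]
Since $Wf\le\mathbf 1_{W>0}+\delta W$, we have $\langle Wf\rangle\le\theta_H+\delta+o(1)$.
Call $S$ \emph{good} if $\delta\le W(S)\le1/\delta$.
For large $H$ and $d$, every good $S$ has $\E Y(S)\ge x/(\theta+3\delta)$.

The subtrees at depth $H$ are independent, so Lemma \ref{lem:second} and \eqref{eq:Y} give
\[
\operatorname{Var}Y(S)\le\Bigl(\frac k{m+1}+k\delta^{-2}\sum_{t=1}^{d-H}x_t\Bigr)\E Y(S).
\]
The ratio $x_t/x_{t-1}=kt/(m+t)$ increases in $t$, and it is at least $\kappa=(1+kp)/2>1$ for $t\ge T=d-\lceil\sqrt d\,\rceil$.
So $x_t\le x\kappa^{t-d}$ for $t\ge T$, and $x_t\le\max\{x_2,x_T\}$ for $2\le t\le T$.
As $x_1=O(1/d)$, $x_2=O(1/d^2)$ and $\xi>0$, the sum above is at most $(\kappa^{1-H}/(\kappa-1)+o(1))x$.
By Chebyshev's inequality, if $H$ and then $d$ are large enough, every good $S$ has $Y(S)\ge(1-\delta)x/(\theta+3\delta)$ with probability at least $1-\delta$.

Finally, for a uniform $S$ the distribution of $W(S)$ tends to that of $Z_H/(kp)^H$, where $Z_H$ is the size of generation $H$ of the Galton--Watson process.
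By the Kesten--Stigum theorem \cite{KS}, as $H\to\infty$ this ratio converges almost surely to a finite limit $W_\infty$ with $\Pr(W_\infty>0)=\theta$.
Therefore
\[
\liminf v^c_1\ge\Pr(\delta<W_\infty<1/\delta)\,(1-\delta)\min\Bigl\{1,\frac{(1-\delta)\xi}{\theta+3\delta}\Bigr\},
\]
and the right side tends to $\min\{\theta,\xi\}$ as $\delta\to0$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

We could not remove the factor $1-\varepsilon$ from Theorem \ref{thm:m}.
Is $v^c_M(n,d,k)$ equal to $\min\{k/n,\,k^d/\binom{n+d-1}d\}$ for all $d$ and all $n\ge k$?

By Theorem \ref{thm:small}, for fixed $k$ the formula of Theorem \ref{thm:s} can only hold if $k^d/\binom nd\le\theta(d/n)+o(1)$.
Does it hold for large $d$ as soon as $k^d/\binom nd\le\theta(d/n)-\varepsilon$?
This would locate the threshold to within one door.

Our helper knows searcher's random choices.
How much is lost if the two have no common source of randomness?

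Our lower bounds do not apply when the treasure is revealed at random, although random answers also carry information about the doors that were not revealed.
For $n$ proportional to $d$ and below $\gamma d$, is the value of that Multiple Caching Game polynomially small, as with a helper, or exponentially small, as with an adversary?

\begin{thebibliography}{99}

\bibitem{AFLC} S. Alpern, R. Fokkink, T. Lidbetter and N. S. Clayton, A search game model of the scatter hoarder's problem, Journal of the Royal Society Interface 9(70):869--879, 2012.

\bibitem{C} E. Cs\'oka, Limit theory of discrete mathematics problems, arXiv:1505.06984.

\bibitem{CL} E. Cs\'oka and T. Lidbetter, The solution to an open problem for a caching game, Naval Research Logistics 63(1):23--31, 2016.

\bibitem{DM} A. Dvoretzky and Th. Motzkin, A problem of arrangements, Duke Mathematical Journal 14:305--313, 1947.

\bibitem{H} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56:13--20, 1960.

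\bibitem{JMSZ} \'A. J\'anosik, Cs. Mikl\'os, D. G. Simon and K. Z\'olomy, Discrete and continuous caching games (also titled Caching and accumulation games), arXiv:2310.13777.

\bibitem{KS} H. Kesten and B. P. Stigum, A limit theorem for multidimensional Galton--Watson processes, Annals of Mathematical Statistics 37:1211--1223, 1966.

\bibitem{L} R. Lyons, Random walks, capacity and percolation on trees, Annals of Probability 20:2043--2088, 1992.

\bibitem{P} D. P\'alv\"olgyi, All or nothing caching games with bounded queries, arXiv:1702.00635.

\end{thebibliography}

\end{document}
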